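# Equivalent Cost Functions in Mixed Integer Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix an integer matrix $A$ and a set of integer variables, and consider the mixed integer programs $\min\{c\cdot u: Au=b,\ u\ge 0\}$ with non-empty, bounded optimal sets. Call two cost functions equivalent if their optimal solutions agree for all real $b$. Linear and pure integer programs have finitely many equivalence classes. We characterize the mixed programs for which this remains true; all others have uncountably many. The closure of each class is a polyhedral cone. Near a generic $c$, the class of $c$ consists of the functions proportional to $c$ on each of finitely many rational subspaces. Conversely, any finite family of rational subspaces, each enlarged by two new dimensions, describes the equivalence on an open cone of cost functions for some $A$. If the continuous columns are in general position and span positively, and some integer column is used, then the optimal solutions determine a generic cost function on all used columns, up to scaling and the row span of $A$.

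## Introduction

Let $A=(a_1,\dots,a_n)$ be an integer $d\times n$ matrix whose columns are divided into a set $I$ of *integer* columns and a set $C$ of *continuous* columns. Our subject is the family

$$MIP_{A,c}(b):\qquad \text{minimize } c\cdot u \ \text{ subject to }\ Au=b,\ \ u\ge 0,\ \ u_I\in\mathbf Z^I,$$

where $b$ ranges over $\mathbf R^d$. The feasible set is the *fiber* over $b$. Cost functions are taken from the open cone $\Omega=\mathbf R^n_{>0}+rowspan(A)$, which consists of those $c$ whose optimal sets in non-empty fibers are non-empty and bounded. If the fibers are bounded, then $\Omega=\mathbf R^n$. We call $c$ and $c'$ *equivalent* if they select the same optimal solutions in every fiber, and we write $[c]$ for the class of $c$.

The two extreme cases are well understood. For $I=\emptyset$ the classes are the cells of the secondary fan [GKZ], [BFS]. For $C=\emptyset$, Sturmfels and Thomas [ST] showed that they are the cells of the Gröbner fan. In both cases there are finitely many classes, so almost every cost function can be perturbed in all directions without changing any optimal solution. We ask what happens in between: *how much of the cost function do the optimal solutions of a mixed integer program determine?* They can determine all of it, up to the trivial symmetries. As $b$ moves, the optimum jumps from one integer part to another, and the location of the jump records a ratio of costs.

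Later work on the Gröbner fan, such as [HMS] and [HS], concerns pure integer programs and finite fans; see [Hos] for a survey. For mixed programs, the dependence on $b$ with $c$ fixed is the theory of the value function [BJ]. The dependence on $c$ with $b$ fixed is treated in inverse optimization [LS]. Test sets for mixed programs are studied in [CGST], [HKW] and [Hem], and it is known that they cannot always be chosen finite. We know of no earlier study of the equivalence classes in the mixed case.

Section 1 shows that the closure of every class is a polyhedral cone. In Section 2 we decide when the number of classes is finite. The criterion (Theorem 2.1) involves only the hyperplanes spanned by continuous columns.

Section 3 contains the structure theorem (3.1). For generic $c$ there are rational subspaces $U_1,\dots,U_m$ such that, near $c$, equivalence means proportionality on each $U_j$. Every optimal face splits as a product along these subspaces.

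In Section 4 we assume that the continuous columns positively span $\mathbf R^d$. If they are also in general position, then a generic cost function that uses an integer column is determined on all the columns it uses, up to scaling and the row span (Theorem 4.1). Without general position, we describe the classes of generic cost functions when the integer variables have variable upper bounds (Theorem 4.5).

Section 5 gives a converse to the structure theorem. It implies that, for some matrices, no finite polyhedral fan has the dimension of $[c]$ constant on its cells.

For bounded fibers, the three theories compare as follows.

| | Linear | Pure integer | Mixed integer |
|---|---|---|---|
| number of classes | finite | finite | finite or uncountable |
| closure of a class | polyhedral | polyhedral | polyhedral |
| codimension of a generic class | $0$ | $0$ | $\sum_j(\dim U_j-1)$ |
| average of the fibers | secondary polytope | state polytope | convex body |

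## 1 Optimal solutions and polyhedral cones.

Put $X=\mathbf N^I\times\mathbf R^C_{\ge0}$ and $G=\{z\in\ker A: z_I\in\mathbf Z^I\}$. We call $u_I$ the *integer part* of $u$ and $supp(u_C)$ its *continuous support*. A subset of $C$ is *independent* if its columns are linearly independent. We write $z=z^+-z^-$ with $z^\pm\ge0$ of disjoint supports.

Let $Opt_c(b)$ be the set of optimal solutions over $b$, and let $O_c\subseteq X$ be the union of these sets. Thus $c$ and $c'$ are equivalent if and only if $O_c=O_{c'}$. A *tie* of $c$ is a non-zero difference of two optimal solutions in one fiber. If $T_c$ is the linear span of the ties, then $[c]\subseteq T_c^\perp$.

**Example 1.1** Let
$$A=\begin{pmatrix}1&1&1&1\\0&1&2&3\end{pmatrix},\qquad \alpha=c_1-2c_2+c_3,\qquad \beta=c_2-2c_3+c_4 .$$
The cost functions with $\alpha,\beta>0$ induce the unimodular triangulation $\{12,23,34\}$. They form a single class for linear programming, and also for integer programming.

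Now take $I=\{2\}$, and set
$$t=\frac{2\beta}{\alpha+2\beta},\qquad z=\Big(-\frac t2,\ 1,\ \frac{3t}2-2,\ 1-t\Big),\qquad w=(1,0,-3,2).$$
Then $c\cdot z=0$ and $c\cdot w>0$. The points in the fiber of $z^+$ have the form $z^+-\nu z+\mu w$ with $\nu\in\mathbf Z$. Their first and last coordinates give $\nu t/2+\mu\ge0$ and $(1-\nu)(1-t)+2\mu\ge0$, so $\mu\ge0$. Hence $z$ is a tie. Modulo the row span, every ray in the cone $\alpha,\beta>0$ is therefore a class by itself. □

The following lemma is the proximity argument of [CGST]. Write $G_M=\{z\in G:\|z\|_\infty\le M\}$.

**Lemma 1.2** *For every sufficiently large integer $M$, each $z\in G$ is a sum of vectors $z'\in G_M$ with $z'^+\le z^+$ and $z'^-\le z^-$. Hence $u\in X$ lies outside $O_c$ if and only if some $z\in G_M$ satisfies $z\le u$ and $c\cdot z>0$.*

*Proof:* Write $z$ as a non-negative combination of at most $n$ primitive integer circuits of $A$ that are sign compatible with $z$. Split off the integer parts of the coefficients. The remainder lies in $G$ and is bounded in terms of $A$. □

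We fix such an $M$. The lemma shows that $O_c$ is closed under passing to smaller elements of $X$. It also shows that $O_c$ is determined by its intersection with $X_M=X\cap[0,M]^n$.

**Theorem 1.3** *For every $c\in\Omega$, the cone $\mathcal K_c=\{c'\in\mathbf R^n:O_c\subseteq O_{c'}\}$ is polyhedral. The class $[c]$ is a convex subset of $\mathcal K_c$ that contains its relative interior.*

*Proof:* Let $\mathcal G_c=\{z\in G_M:z^-\in O_c\}$. Each $c'\in\mathcal K_c$ is non-negative on $\mathcal G_c$. Conversely, if $u\in O_c\setminus O_{c'}$, then Lemma 1.2 gives $z\in G_M$ with $z^-\le u$ and $c'\cdot z<0$, and this $z$ lies in $\mathcal G_c$. So $\mathcal K_c$ is the dual cone of $\mathcal G_c$.

The set $G_M$ is a finite union of polytopes. By Lemma 1.2 and Fourier–Motzkin elimination, $\mathcal G_c$ is a finite union of bounded sets, each defined by finitely many weak or strict linear inequalities. Its closure is a finite union of polytopes, so $\mathcal K_c$ is polyhedral.

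If $c'\in[c]$ and $c''\in\mathcal K_c$, then $c'+c''\in[c]$. This gives the last assertion. □

Finite optimal sets are stable in the following sense.

**Lemma 1.4** *Suppose $Opt_c(b)=\{u_0,\dots,u_k\}$. Let $u'_0,\dots,u'_k\in X$ lie in one fiber, over $b'$, with $supp(u'_l)=supp(u_l)$. If $c'$ is close enough to $c$ and each $u'_l$ is close enough to $u_l$, then $Opt_{c'}(b')\subseteq\{u'_0,\dots,u'_k\}$.*

*Proof:* The points of $Opt_{c'}(b')$ cost at most $c'\cdot u'_0$. As $c'\to c$ and $u_0'\to u_0$, they stay bounded and accumulate only in $Opt_c(b)$. So eventually each has the integer part of some $u_l$.

Since $Opt_c(b)$ is finite, $u_l$ is the unique best solution with its integer part. This means that $c\cdot w>0$ for all non-zero $w\in\ker A$ with $w_I=0$ and $w\geq 0$ outside $supp(u_l)$. The condition is open in $c$ and depends only on the support, so it also holds for $c'$ and $u'_l$. □

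We shall use the standard description of the linear programs on the continuous columns ([WW]; [ST], Section 1). Let $V=span(A_C)$. The vector $c_C$ induces a regular subdivision $\Delta_c$ of $pos(A_C)$. A solution is best among those with its integer part if and only if its continuous support lies in a cell of $\Delta_c$.

For a basis $\sigma\subseteq C$ of $V$, let $s_\sigma:V\to\mathbf R^n$ be the linear map with $As_\sigma(p)=p$ and support in $\sigma$. If $\sigma$ is a maximal cell of a triangulation refining $\Delta_c$, then the continuous value function $\phi_c$ equals $c\cdot s_\sigma$ on $pos(\sigma)$. A *wall* is a common facet of two maximal cells.

## 2 Matrices with finitely many classes.

A hyperplane of $V$ is *interior* if it is spanned by continuous columns and has continuous columns strictly on both sides. Put $L=V\cap span(A_I)$.

**Theorem 2.1** *The following are equivalent:*

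*(i) There are finitely many equivalence classes.*

*(ii) There are at most countably many equivalence classes.*

*(iii) Every interior hyperplane contains $L$.*

*If these conditions fail, then every cost function in some non-empty open subset of $\Omega$ has a tie.*

*Proof:* Assume (iii), and choose a triangulation $\Delta$ refining $\Delta_c$. Each wall spans an interior hyperplane, on which the maps $s_\sigma$ of the two adjacent cells agree. So all the $s_\sigma$ have the same restriction $s_\Delta$ to $L$. It follows that
$$\phi_c(p+a)-\phi_c(p)=c\cdot s_\Delta(a)$$
whenever $a\in L$ and $p,\,p+a\in pos(A_C)$.

For $z\in G$ we have $A_Iz_I\in L$. By Lemma 1.2, a point $u$ is optimal if and only if its continuous support lies in a cell of $\Delta_c$ and
$$c_I\cdot z_I-c\cdot s_\Delta(A_Iz_I)\le0\qquad\text{for all } z\in G_M \text{ with } z\le u .$$
Thus $O_c$ is determined by $\Delta_c$ and the signs of finitely many linear forms in $c$. This proves (i), which implies (ii).

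Now let $H=\ker h$ be an interior hyperplane that does not contain $L$. Choose a basis $\rho\subseteq C$ of $H$, and $j,k\in C$ with $h(a_j)>0>h(a_k)$. Choose a primitive $g\in\mathbf Z^I$ of minimal support such that $A_Ig\in V$ and $h(A_Ig)>0$. Every $g'$ supported in $supp(g)$ with $A_Ig'\in V$ is a multiple of $g$. Otherwise some non-zero combination of $g$ and $g'$ would be mapped into $H$, and subtracting a multiple of it would shrink the support of $g$.

Put $S=supp(g)\cup\rho\cup\{j,k\}$. There are $w,z\in G$ supported in $S$ with
$$w_I=0,\quad w_j>0,\quad w_k>0,\qquad z_I=g,\quad z_j<0<z_k .$$
Adding a small multiple of $w$ to $z$, we may assume that $supp(w)\subseteq supp(z)$. The points of the fiber of $z^+$ that are supported in $S$ have the form $z^+-\nu z+\mu w$ with $\nu\in\mathbf Z$. Coordinates $j$ and $k$ give
$$\nu|z_j|+\mu w_j\ge0,\qquad (1-\nu)z_k+\mu w_k\ge0 .$$
Hence $\mu\ge0$, with equality only at $z^+$ and $z^-$.

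Choose $c_j,c_k>0$ with $c_jz_j+c_kz_k=0$, and let $c$ vanish on the rest of $S$. Then $c\cdot z=0$ and $c\cdot w>0$. A vector in $\ker A_S$ is determined by its coordinates $j$ and $k$, so $c$ is positive on the non-zero, non-negative vectors of $\ker A_S$. By Gordan's theorem, we can make $c$ positive on $S$ by adding a vector of the row span.

Give each column outside $S$ a large cost. The solutions of cost at most $c\cdot z^+$ have integer parts in a fixed finite set. The polyhedra of solutions with these integer parts have finitely many vertices, and those not supported in $S$ now cost more than $z^+$. Hence $Opt_c(Az^+)=\{z^+,z^-\}$.

For every $c'$ near $c$, Lemma 1.4 shows that $z-\frac{c'\cdot z}{c'\cdot w}\,w$ is a tie of $c'$. So $[c']$ lies in a hyperplane. Countably many hyperplanes cannot cover an open set, so (ii) fails. □

Condition (iii) holds for linear programs, for pure integer programs, and for knapsack problems with one positive row.

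**Example 1.1 (continued)** The line $\mathbf Ra_3$ is an interior hyperplane, and it does not contain $L=\mathbf Ra_2$.

## 3 The class of a generic cost function.

We call $c$ *generic* if its coordinates are algebraically independent over $\mathbf Q$. Remark 3.6 relaxes this requirement. The *optimal face* over $b$ is $\Phi(b)=conv\,Opt_c(b)$.

**Theorem 3.1** *Let $c\in\Omega$ be generic. There are rational subspaces $U_1,\dots,U_m\subseteq\ker A$, with $m\geq 0$, taken from a finite list that depends only on $A$ and $I$, such that:*

*(i) Every $c'\in[c]$ is a positive multiple of $c$ on each $U_j$. Every $c'$ near $c$ with this property lies in $[c]$.*

*(ii) $T_c=\bigoplus_j(U_j\cap c^\perp)$, and $[c]$ has codimension $\sum_j(\dim U_j-1)$.*

*(iii) Every optimal face is a translate of a sum $\Phi_1+\dots+\Phi_m$ of polytopes $\Phi_j\subset U_j\cap c^\perp$. Edge vectors of different summands have disjoint supports.*

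The directness of the sum in (ii) is a form of Lovász's formula for generic hyperplane sections of a subspace arrangement [Lov]; we include a short proof. We need three lemmas, in all of which $c$ is generic.

**Lemma 3.2**

*(i) Optimal solutions have independent continuous supports, and distinct optimal solutions in a fiber have distinct integer parts.*

*(ii) No tie is rational. Every tie has dependent continuous support, and there is no tie over a rational $b$.*

*(iii) Every optimal solution is a vertex of $\Phi(b)$, and every edge vector of $\Phi(b)$ lies in $G_M$.*

*Proof:* No non-zero rational vector is orthogonal to $c$. So $\Delta_c$ is a triangulation, which gives (i). A vector of $G$ with independent continuous support is rational, and so is an optimal solution over a rational $b$. This gives (ii).

If an optimal $u$ were a convex combination involving another optimal $v$, then $supp(v)\subseteq supp(u)$, and the tie $u-v$ would contradict (ii). Finally, let $[u,v]$ be an edge and let $z'$ be a summand of $u-v$ as in Lemma 1.2. The feasible points $u-z'$ and $v+z'$ have sum $u+v$. So they are optimal and lie on the edge, and $z'$ equals $0$ or $u-v$. □

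The next fact is standard for spaces of matrices of bounded rank [Fla].

**Lemma 3.3** *Let $Y$ be a matrix whose entries are affine functions on $\mathbf R^n$ with rational coefficients. If $\alpha Y(c)=0$ and $Y(c)\beta=0$, then $\alpha Y(c')\beta=0$ for all $c'$.*

*Proof:* The rank of $Y$ is maximal at $c$, hence constant near $c$. So $\beta$ extends to a differentiable family $\beta(t)\in\ker Y(c+t(c'-c))$. Differentiate at $t=0$ and multiply by $\alpha$. □

Let $Q_b$ be the smallest rational affine subspace containing $b$. A solution $u$ over $b$ with independent continuous support extends to a rational affine map $b'\mapsto u(b')$ on $Q_b$. This map satisfies $Au(b')=b'$, has constant integer part, and has support in $supp(u)$. For $b'$ near $b$, the point $u(b')$ is feasible and has the same support as $u$.

**Lemma 3.4** *We have $\dim\Phi(b)\le\dim Q_b$. For each non-empty face $\Phi'$ of $\Phi(b)$ there are $b'\in Q_b$ arbitrarily close to $b$ with $Opt_c(b')=\{u(b'):u\text{ a vertex of }\Phi'\}$.*

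*Proof:* Let $u_0,\dots,u_k$ be the optimal solutions over $b$, and let $\gamma_l$ be the linear part of the function $c\cdot u_l(\,\cdot\,)$ on $Q_b$. Let $Y(c')$ have as rows the coefficient vectors of the affine functions $c'\cdot(u_l(\,\cdot\,)-u_0(\,\cdot\,))$, in rational coordinates on $Q_b$. The homogeneous coordinate vector of $b$ lies in $\ker Y(c)$.

An affine dependence $(\alpha_l)$ among the $\gamma_l$ gives a vector in the left kernel of $Y(c)$. By Lemma 3.3, $\sum\alpha_l\,c'\cdot(u_l-u_0)=0$ for all $c'$. So the same dependence holds among the $u_l$, and there is an affine map with $\gamma_l\mapsto u_l$ for all $l$. This proves the inequality.

Pull back a linear form that is minimized exactly on $\Phi'$. We obtain a direction $q$ parallel to $Q_b$ such that $\gamma_l(q)$ is minimal exactly when $u_l\in\Phi'$. Now apply Lemma 1.4 to $b'=b+\epsilon q$. □

*Proof of Theorem 3.1:* We first show that $[c]$ contains a neighborhood of $c$ in $T_c^\perp$. It suffices to compare optimal solutions over the compact set $AX_M$. For $c'$ near $c$ we have $\Delta_{c'}=\Delta_c$, and only finitely many integer parts $x$ occur in these solutions. Partition $AX_M$ into finitely many relatively open rational polytopes $P$, each contained in or disjoint from each set $A_Ix+relint\,pos(\rho)$, where $\rho\in\Delta_c$. On each $P$ we obtain finitely many rational affine maps $u_l:P\to X$, such that $Opt_{c'}(b)$ consists of the $c'$-minimal points among the $u_l(b)$.

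The set of $c'$ for which a given $u_l$ is nowhere minimal on $P$ is semialgebraic over $\mathbf Q$. If it contains the generic point $c$, then it contains a neighborhood of $c$, and we discard $u_l$. By Lemma 3.4, each remaining $u_l$ is $c$-minimal on a full-dimensional region $P_l\subseteq P$. These regions are the domains of linearity of the concave function $\min_l c\cdot u_l$.

If $c'\in T_c^\perp$, then the functions $c'\cdot u_l$ on the regions $P_l$ agree on overlaps and define a continuous function on $P$. For $c'$ near $c$ this function is strictly concave across each common facet. So it is concave, with the same domains of linearity, and $c'\in[c]$.

Next we construct the subspaces. Call a tie $z$ *simple* if $Opt_c(Az^+)=\{z^+,z^-\}$, and put
$$F(z)=\{z'\in\ker A:\ z'_I\in\mathbf Rz_I,\ supp(z')\subseteq supp(z)\}.$$
These subspaces are rational, and by Lemma 3.2 (iii) they belong to a finite list. By Lemma 1.4, all $z'\in F(z)\cap c^\perp$ near $z$ with $z'_I=z_I$ are ties. Hence $F(z)\cap c^\perp\subseteq T_c$.

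If a fiber has exactly two optimal solutions, then subtracting their coordinatewise minimum shows that their difference is a simple tie. By Lemma 3.4, every edge vector of an optimal face is a limit of simple ties, and so lies in some $F(z)$. Therefore $T_c$ is the sum of the spaces $F(z)\cap c^\perp$.

On each $F=F(z)$, every $c'\in T_c^\perp$ equals $\lambda_F(c')\,c$, where $\lambda_F$ is a linear form on $T_c^\perp$. Group together the spaces $F$ with the same form $\lambda_F$, and let $U_1,\dots,U_m$ be the sums of the groups. Then $T_c^\perp$ consists of the $c'$ that are proportional to $c$ on each $U_j$. Equivalently, $T_c=\sum_j(U_j\cap c^\perp)$.

To see that the factors are positive on $[c]$, choose a circuit $w$ of $A_C$ with $supp(w)\subseteq supp(z)$ and $c\cdot w>0$. Put $z'=z+\epsilon w$ for small $\epsilon>0$. By Lemma 1.4, $z'^-$ is the only optimal solution in its fiber. So $c'\cdot z'>0$ for all $c'\in[c]$. This proves (i).

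For (ii), choose $c'\in T_c^\perp$ whose factors $\lambda_1,\dots,\lambda_m$ are distinct. For $e\in\mathbf R^n$ define
$$Y(e):\bigoplus_jU_j\to\mathbf R^n\oplus\mathbf R^m,\qquad (z_j)\mapsto\Big(\sum_j z_j,\ (e\cdot z_j)_j\Big).$$
The row vector $(c',-\lambda_1,\dots,-\lambda_m)$ annihilates $Y(c)$. Suppose that $z_j\in U_j\cap c^\perp$ and $\sum z_j=0$. Lemma 3.3 gives $\sum\lambda_jz_j=0$. Iterating, we get $\sum\lambda_j^rz_j=0$ for all $r\geq 0$, so every $z_j$ is zero. The sum is thus direct, and the formula for the codimension follows.

For (iii), translate $\Phi(b)$ into $T_c$, and let $\pi_j$ be the projection onto $U_j\cap c^\perp$. Suppose a linear form $\ell$ is minimized at a vertex $u$. Each edge at $u$ is parallel to one summand, so each $\ell\circ\pi_j$ is also minimized at $u$. Hence $\Phi(b)$ and $\sum_j\pi_j\Phi(b)$ have the same support function.

Let $z_1,z_2$ be edge vectors of different summands, with arbitrary orientations. There is an optimal $v$ such that $v-z_1$ and $v-z_2$ are optimal. The coordinatewise maximum $v'$ of $z_1^+$ and $z_2^+$ satisfies $v'\le v$, so $v'$, $v'-z_1$ and $v'-z_2$ are optimal. The product structure of $\Phi(Av')$ gives $v'-z_1-z_2\ge0$. Thus $z_1^+$ and $z_2^+$ have disjoint supports. As the orientations were arbitrary, so do $z_1$ and $z_2$. □

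The state polytope of [ST] has the following analogue. Let $P_b$ be the convex hull of the fiber over $b$. Let $db$ be a probability measure on the feasible rational right hand sides that gives each of them positive mass and satisfies $\int\|b\|\,db<\infty$.

**Corollary 3.5** *Suppose the fibers are bounded. A generic $c$ is minimized at a single point of the compact convex set $\int P_b\,db$, and the inner normal cone at that point is $\mathcal K_c$. This set is a polytope if and only if the conditions of Theorem 2.1 hold.*

*Proof:* There are no ties over rational $b$, so the minimizer is unique. Its normal cone consists of the $c'$ for which all $c$-optimal solutions over rational $b$ are $c'$-optimal. This cone contains $\mathcal K_c$.

If $c'\notin\mathcal K_c$, then $c'\cdot v<c'\cdot u$ for some $u\in Opt_c(b)$ and some $v$ over $b$ with independent continuous support. Lemmas 3.4 and 1.4 give a rational $b'\in Q_b$ near $b$ with $u(b')\in O_c$. Since $c'\cdot v(b')<c'\cdot u(b')$, the vector $c'$ is not in the normal cone.

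If there are finitely many classes, then a dense set of directions has only finitely many minimizers, and the set is a polytope. If it is a polytope, then $\mathcal K_c$ is full-dimensional for every generic $c$. So no generic $c$ has a tie, and Theorem 2.1 applies. □

**Remark 3.6** By Lemma 1.2, equivalence is a semialgebraic relation over $\mathbf Q$. A semialgebraic set over $\mathbf Q$ with no generic point lies in an algebraic hypersurface. Hence Theorem 3.1 (i), the formula for the codimension, and Theorem 4.1 below hold for all $c\in\Omega$ outside one hypersurface, whether $c$ is rational or not.

## 4 Programs with complete recourse.

In this section we assume $pos(A_C)=\mathbf R^d$, a condition known as *complete recourse*. Every $b$ is then feasible, and the optimal value is locally a minimum of finitely many continuous functions. So limits of optimal solutions are optimal, and the integer parts that are optimal near $b$ are optimal at $b$. We say that $c$ *uses* column $j$ if $u_j>0$ for some $u\in O_c$.

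**Theorem 4.1** *Assume complete recourse, and suppose that any $d$ continuous columns are linearly independent. Let $c\in\Omega$ be generic and use at least one integer column. Then for each $c'\in[c]$ there are $\lambda>0$ and $y\in\mathbf R^d$ such that*
$$c'_j=\lambda c_j+y\cdot a_j\qquad\text{for every column $j$ used by $c$.}$$
*In particular, if $c$ uses all columns, then $[c]=\mathbf R_{>0}\,c+rowspan(A)$.*

The next three lemmas assume the hypotheses of the theorem. We repeatedly use the following fact. If a rational subspace contains $p+\theta q$, with $p,q$ rational and $\theta$ irrational, then it contains $p$ and $q$.

**Lemma 4.2** *If there is a tie over $b$, then all ties over $b$ lie in a single one of the spaces $U_j$, denoted $U(b)$. The space $U(b)$ is locally constant on the set of such $b$.*

*Proof:* Suppose $z_1,z_2$ are edge vectors of different summands of $\Phi(b)$. Their continuous supports are disjoint and dependent, so together they have at least $2d+2$ elements. But there are optimal solutions $v\ge z_1^++z_2^+$ and $v-z_1-z_2\ge z_1^-+z_2^-$. Each has at most $d$ positive continuous coordinates, a contradiction.

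Ties over $b'\to b$ accumulate only at ties over $b$, because their integer parts are non-zero. Local constancy now follows from Theorem 3.1 (ii). □

Fix a used integer column $i$, so that $e_i\in O_c$. Let $s(p)$ be the best solution over $p$ with integer part zero, and consider the closed set
$$R=\{p\in\mathbf R^d: e_i+s(p)\in O_c\}.$$
If $p\in\partial R$, then there is a tie over $a_i+p$. In particular, $\partial R$ contains no rational point.

**Lemma 4.3** *If $p\in R$ and $0\le t<1$, then $tp$ lies in the interior of $R$. For each maximal cell $\sigma$ of $\Delta_c$, every ray in the interior of $pos(\sigma)$ leaves $R$, and the space $U(a_i+p)$ is the same at all the exit points $p$.*

*Proof:* We have $tp\in R$ because $O_c$ is closed downwards. If $v$ is optimal over $a_i+tp$, then $v+(1-t)s(p)$ is optimal over $a_i+p$. So the union of the continuous supports of $v$ and $s(p)$ is independent. Lemma 3.2 gives $v=e_i+s(tp)$. There is thus no tie over $a_i+tp$, and $tp$ is an interior point.

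Far out on an interior ray of $pos(\sigma)$, the point $e_i+s(p)$ is the midpoint of the feasible points $s_\sigma(p+a_i)$ and $2e_i+s_\sigma(p-a_i)$. By Lemma 3.2 (iii) it is not optimal.

Since $R$ is closed, the first assertion implies that the exit point depends continuously on the ray, near any ray that leaves $R$. So the exit points in the interior of $pos(\sigma)$ form a connected set, and Lemma 4.2 applies. □

We denote this common space by $U_\sigma$. For a wall $\omega=\sigma\cap\tau$, the image of $s_\sigma-s_\tau$ is the line spanned by the circuit $w$ supported in $\sigma\cup\tau$.

**Lemma 4.4** *The circuit $w$ lies in $U_\sigma$.*

*Proof:* *Case (a): $pos(\omega)\subseteq R$.* By Lemma 4.3, $pos(\omega)$ lies in the interior of $R$. So $R$ contains an interior point of $pos(\sigma)$ whose coordinates on $\omega$ all exceed $M$. Let $p$ be the exit point of its ray, and let $[u,v]$ be an edge of the optimal face at $u=e_i+s(p)$.

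Since $u-v\in G_M$, the continuous support of $v$ contains $\omega$, so it lies in $\sigma$ or in $\tau$. Therefore $u-v=z_0+\theta w$ with $z_0$ rational. No tie is rational, so $\theta$ is irrational. As $u-v\in U_\sigma$, we get $w\in U_\sigma$.

*Case (b): $pos(\omega)\not\subseteq R$.* Choose a rational $q\notin R$ in the relative interior of $pos(\omega)$, lying on no hyperplane spanned by continuous columns other than $span(\omega)$. Its ray leaves $R$ at a point $\theta q$ with $\theta$ irrational. Put $b=a_i+\theta q$. Then $Q_b$ is a line. By Lemmas 3.4 and 3.2, there is exactly one optimal solution $v$ over $b$ besides $e_i+s(\theta q)$.

Let $x$ be the integer part of $v$, and let $\rho$ be its continuous support. The rational space $span(\rho)$ contains $a_i-A_Ix+\theta q$, so it contains $q$. If $|\rho|<d$, then the choice of $q$ and general position give $\rho\subseteq\omega$, contradicting Lemma 3.2 (ii). So $\rho$ is a maximal cell.

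Let $q'$ be a rational interior point of $pos(\sigma)$ close to $q$. Its ray leaves $R$ at a point $\theta'q'$ close to $\theta q$, with $\theta'$ irrational. The tie there is
$$e_i-x-s_\rho(a_i-A_Ix)+\theta'(s_\sigma-s_\rho)(q').$$
It lies in $U_\sigma$, which equals $U(b)$ by Lemma 4.2. Hence $(s_\sigma-s_\rho)(q')\in U(b)$. Such points $q'$ span $\mathbf R^d$, so $U(b)$ contains the image of $s_\sigma-s_\rho$. By symmetry it contains the image of $s_\tau-s_\rho$, and therefore it contains $w$. □

*Proof of Theorem 4.1:* By Theorem 3.1, $c'=\lambda_\sigma c$ on $U_\sigma$, with $\lambda_\sigma>0$. The circuit $w$ of a wall $\sigma\cap\tau$ lies in $U_\sigma\cap U_\tau$, and $c\cdot w\neq0$. So all the $\lambda_\sigma$ equal one number $\lambda$. The linear form $y=(c'-\lambda c)\cdot s_\sigma$ is then independent of $\sigma$.

The vector $c''=c'-\lambda c-yA$ vanishes on all used continuous columns and is orthogonal to all ties. So $c''\cdot u=c''_I\cdot u_I$ takes a single value on $Opt_c(b)$, and this value is locally constant in $b$. It is zero at $b=0$, hence everywhere. For a used integer column $j$ we have $e_j\in O_c$, and so $c''_j=0$. □

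Some hypothesis on the continuous columns is needed, since the blocks of a block diagonal matrix can be scaled separately. We can treat arbitrary matrices with complete recourse if we impose upper bounds $u_I\le\bar x$ and let $\bar x\in\mathbf N^I$ vary along with $b$. This is the Lawrence lifting used in [ST], applied to the integer columns only. Let
$$r_i(c)=\big(c_i-c\cdot s_\sigma(a_i)\big)_\sigma$$
be the vector of reduced costs of column $i$, indexed by the maximal cells of $\Delta_c$.

**Theorem 4.5** *Assume complete recourse, and let $c,c'\in\Omega$ with $c$ generic. Then $c$ and $c'$ have the same optimal solutions for all $b$ and $\bar x$ if and only if $\Delta_{c'}=\Delta_c$ and, for each $i\in I$, the vectors $r_i(c)$ and $r_i(c')$ are either both strictly positive or positive multiples of each other.*

*Proof (only if):* Taking $\bar x=0$ gives $\Delta_{c'}=\Delta_c$. Now take $\bar x=e_i$. Right hand sides deep inside the maximal cells show that $r_i(c)$ and $r_i(c')$ have the same signs. No entry of $r_i(c)$ is zero, and its largest entry $c_i+\phi_c(-a_i)$ is positive. So we may assume that both signs occur.

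Fix a rational $p$, put $f(t)=\phi_c(p+ta_i)-tc_i$, and define $\tilde f$ in the same way from $c'$. The function $f$ is convex, has no zero slope, and tends to $+\infty$ at both ends. For $t>t'$, the two integer parts over $b=(p+ta_i)/(t-t')$ differ in cost by $(f(t)-f(t'))/(t-t')$. Hence $\tilde f=\Psi\circ f$ for an increasing function $\Psi$.

Each value above $\min f$ is attained at two points. Since $c$ is generic, at least one of them is irrational, and near that point both $f$ and $\tilde f$ are affine. So $\Psi$ is affine. Its slope does not depend on $p$, because the slopes of $f$ and $\tilde f$ at infinity do not. Taking $p$ inside each maximal cell in turn shows that $r_i(c')$ is a positive multiple of $r_i(c)$.

*Proof (if):* Put $F(x)=c_I\cdot x+\phi_c(b-A_Ix)$, and define $\tilde F$ from $c'$. In direction $e_i$, the slopes of $F$ and $\tilde F$ are corresponding entries of $r_i(c)$ and $r_i(c')$. Variables with strictly positive reduced costs vanish in all optimal solutions, and we delete them.

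For the remaining variables, the difference operators $D_i$ satisfy $D_i\tilde F=\lambda_iD_iF$ with $\lambda_i>0$. Hence $(\lambda_i-\lambda_j)D_iD_jF=0$. Group the variables by the value of $\lambda_i$. Then $F$ is a sum of functions of the separate groups. Up to a constant, $\tilde F$ is the same sum with each term multiplied by its factor. So $F$ and $\tilde F$ have the same integer minimizers in every box. The continuous parts agree because $\Delta_{c'}=\Delta_c$. □

## 5 On the complexity of the equivalence classes.

We now show that proportionality on an arbitrary family of subspaces can occur, even with bounded fibers. Let $F_1,\dots,F_m\subseteq\mathbf R^k$ be rational subspaces, with $m\geq1$. Put $K=\mathbf R^k\oplus\mathbf R^m\oplus\mathbf R^m$, and let $t_1,\dots,t_m$ and $w_1,\dots,w_m$ be the unit vectors of the last two summands. Set $U_j=F_j+\mathbf Rt_j+\mathbf Rw_j$.

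**Theorem 5.1** *There are a matrix $A$ with bounded fibers, a set $I$, a rational embedding $K\subseteq\ker A$, and an open cone $\Theta$ of cost functions such that:*

*(i) Every linear form on $\mathbf R^k$ is the restriction of some $c\in\Theta$.*

*(ii) Two functions $c,c'\in\Theta$ are equivalent if and only if $c'$ is a positive multiple of $c$ on each $U_j$.*

*Proof:* We first create the desired ties, and then add cheap columns that suppress the unwanted ones.

Choose a finite set $D_j\subset t_j+(F_j\cap\mathbf Z^k)$ spanning $F_j+\mathbf Rt_j$. Let $D\subset\mathbf Z^{k+m}$ be the union of the sets $\pm D_j$. Let $B$ be an integer $N\times(k+m)$ matrix whose rows are closed under negation and include the unit vectors and a basis of $g^\perp$ for each $g\in D$. For $g\in D$ and $v\in\mathbf Z^{k+m}$,
$$Bv\le(Bg)^+\quad\Longrightarrow\quad v\in\{0,g\}.\tag{5.1}$$
Indeed, the rows orthogonal to $g$ force $v\in\mathbf Rg$, and the coordinate $g_{k+j}=\pm1$ leaves only two multiples.

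Embed $K$ in $\mathbf R^N\oplus(\mathbf R^3)^m$ by
$$v+\sum_j\mu_jw_j\ \longmapsto\ \Big(Bv;\ (\mu_j,\ \mu_j-v_{k+j},\ -\mu_j)_{j=1}^m\Big).$$
Let $A_1$ be an integer matrix with kernel $K$. Its first $N$ columns are declared integer and the others continuous. Its fibers are bounded, because $K$ contains no non-zero, non-negative vector.

Let $E$ be the finite set of $x\in\mathbf N^N$ with $x\le(Bg)^+$ for some $g\in D$. Let $x^1,\dots,x^r$ be the minimal elements of $\mathbf N^N\setminus E$. We obtain $A$ from $A_1$ by appending $r$ new integer columns $A_1(x^i,0)$. The fibers remain bounded. The kernel of $A$ is the direct sum of $K$ and the lines spanned by the vectors $\kappa_i=(x^i,0,-e_i)$. Take $M$ so large that every $\kappa_i$ lies in $G_M$.

Define $\Theta$ by two conditions:

(a) $0<-c\cdot g<c\cdot w_j$ for all $j$ and all $g\in D_j$.

(b) $c\cdot z>0$ for every $z\in G_M\setminus K$ whose first non-zero new coordinate is negative.

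The vectors in (b) form a compact set, so $\Theta$ is open. Given a linear form on $\mathbf R^k$, we satisfy (a) by taking $c\cdot t_j=-\Lambda$ and $c\cdot w_j=2\Lambda$ with $\Lambda$ large. We then satisfy (b) by taking $c\cdot\kappa_1\gg\dots\gg c\cdot\kappa_r\gg0$. This proves (i).

Let $c,c'\in\Theta$ be positively proportional on each $U_j$, and let $u\in X\setminus O_c$. We show that $u\notin O_{c'}$. Let $x$ consist of the first $N$ coordinates of $u$. If $x\notin E$, then $\kappa_i\le u$ for some $i$, and $c'\cdot\kappa_i>0$.

So assume $x\in E$, and choose $z\in G_M$ with $z\le u$ and $c\cdot z>0$. If $z\notin K$, then $c'\cdot z>0$ by (b). If $z=v+\sum\mu_jw_j$ lies in $K$, then $v\in D\cup\{0\}$ by (5.1). In that case $z$ is a sum of vectors $z_j\in U_j\cap G$ with disjoint supports. One of them has $c\cdot z_j>0$, and then $z_j\le u$ and $c'\cdot z_j>0$. In every case $u\notin O_{c'}$. By symmetry, $c$ and $c'$ are equivalent.

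Conversely, let $g\in D_j$, and put $z=g+\theta w_j$ with $\theta=-c\cdot g/c\cdot w_j\in(0,1)$. By (5.1), a solution over $Az^+$ that uses no new column has integer part $(Bg)^+$ or $(Bg)^-$. No solution uses a new column, because replacing the new columns by old ones would give an integer part outside $E$.

The $j$-th continuous triple of $z$ is $(\theta,\theta-1,-\theta)$, and the other triples are zero. So no positive multiple of any $w_l$ can be subtracted from $z^+$ or from $z^-$. Each is therefore the best solution with its integer part, and $z$ is a tie of $c$. Every $c'\in[c]\cap\Theta$ thus satisfies $c'\cdot g/c'\cdot w_j=c\cdot g/c\cdot w_j$ for all $g\in D_j$. This proves (ii). □

**Corollary 5.2** *For all positive integers $p$ and $m$ there are a mixed integer program with bounded fibers, an open cone $\Theta$ of cost functions, and a linear map $\Xi$ from $\Theta$ onto the $p\times m$ matrices with zero row sums, such that $\dim[c]+rank\,\Xi(c)$ is constant on $\Theta$.*

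*Proof:* Let $\mathbf R^k$ be the dual of this space of matrices, and let $F_j$ be spanned by the entries of column $j$. Let $\Xi(c)$ be the restriction of $c$ to $\mathbf R^k$. The spaces $U_j$ span $K$. Numbers $\lambda_1,\dots,\lambda_m$ define a linear form on $K$ that equals $\lambda_jc$ on each $U_j$ if and only if the rescaled columns still sum to zero. The space of such $\lambda$ is $\ker\Xi(c)$. Since $[c]$ is convex and $\Theta$ is open, Theorem 5.1 gives
$$\dim[c]=n-\dim K+m-rank\,\Xi(c).\qquad\square$$

For $p=2$ and $m=3$, the dimension of $[c]$ jumps along an irreducible quadric hypersurface, which contains no open piece of a hyperplane. So although every class has a polyhedral closure, no finite polyhedral fan has $\dim[c]$ constant on its cells.
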